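\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ly}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{The basin of attraction of the splay state in networks of pulse-coupled neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ identical integrate-and-fire neurons, globally coupled by $\alpha$ or double-exponential pulses, whose velocity field is smooth but differs at threshold and reset. A stable splay state damps most perturbations at a rate of order $1/N^2$, and invariant sets of clustered configurations lie at a distance of order $1/N$. We ask whether its basin of attraction is nevertheless macroscopic. Assuming strict mean-field stability and large $N$, we prove that the entropy of the gaps between consecutive spikes, suitably corrected, is a Lyapunov function on a domain whose size does not depend on $N$. Two results follow. (i) Below a coupling threshold independent of $N$, every orbit with distinct potentials and positive velocities converges to the splay state. For excitatory leaky neurons this covers the whole range of pulse widths that is strictly stable at first order in the coupling. (ii) At any stable coupling, the basin contains all initial conditions of bounded entropy that are macroscopically close enough to the asynchronous state. In particular, if the initial field is near its stationary value, potentials drawn independently from the stationary density converge with probability tending to one.
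\end{abstract}

\maketitle

\section{Introduction}

The collective states of a neural network are usually classified by their linear stability. Whether a stable state is actually observed depends, however, on its basin of attraction. The distinction matters for the splay state, the simplest asynchronous regime, in which identical neurons fire in turn at equal intervals.

Its linear theory is well developed. Abbott and van Vreeswijk derived the spectrum of the infinite network~\cite{abbott}, and the partially synchronized regime that appears when stability is lost was described in~\cite{vvres}. Finite networks were studied in~\cite{zillmer,calamai,olmi12}. Olmi, Politi and Torcini~\cite{olmi14} brought the two descriptions together and related the spectrum to the smoothness of the pulses and of the velocity field $F$. For $\alpha$-pulses and $F(0)\ne F(1)$, most Floquet exponents are of order $1/N^2$ and are proportional to $F(1)-F(0)$.

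It is natural to wonder whether so weak an attraction has any bearing on a typical initial condition. If the potentials are drawn at random, the spike times deviate from the splay pattern by about $N^{-1/2}$, and the nonlinear terms are far larger than the damping of the short waves. Moreover, neurons with equal potentials never separate, so that a displacement of order $1/N$ suffices to leave the basin. Does the basin shrink to nothing as the network grows?

The nonlinear results known to us concern instantaneous pulses. In that setting, global convergence has been proved towards synchrony~\cite{mirollo} and towards the splay or asynchronous state~\cite{mauroy08,mauroy13,carrillo}, by exploiting a monotone phase response. A similar contraction holds in phase models with a monotone coupling function~\cite{mauroy12}. Pulses of finite width give a continuous periodic coupling function, which cannot be monotone. For such pulses we know of no estimate of the basin that is uniform in $N$.

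Here we obtain two such estimates, for pulses produced by a second-order filter and $F(0)\neq F(1)$, under strict mean-field stability. At weak coupling, only the exactly clustered configurations fail to converge, provided that the velocities stay positive. At finite coupling, the basin contains all states of bounded entropy in a macroscopic neighborhood of the asynchronous state. Both results come from an $H$-theorem, of which the $1/N^2$ spectrum is the linearization.

Several ingredients have precedents. The entropy is the log-spacing statistic of goodness-of-fit tests~\cite{darling}. Logarithmic and entropic Lyapunov functions are known for sinusoidally coupled phase oscillators~\cite{watanabe,benedetto}. Correcting an entropy by a lower-order quadratic form is customary in kinetic theory~\cite{villani}, and the use of firing times as variables follows~\cite{bressloff}.

In Sec.~\ref{sec:model} we introduce the model, state the results and construct an event-driven map. Section~\ref{sec:mf} derives the correction to the entropy from the mean-field spectrum. The $H$-theorem is proved in Sec.~\ref{sec:finite} and applied to the basin in Sec.~\ref{sec:basin}. Open problems are listed in Sec.~\ref{sec:sum}. Three appendices contain the technical estimates.

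\section{The model}
\label{sec:model}

The membrane potentials $X^j\in[0,1)$ and the field $E$ obey
\begin{equation}
\dot X^j=F(X^j)+gE,\qquad
\ddot E+S\dot E+KE=\frac KN\sum_n\delta(t-t_n),
\label{model}
\end{equation}
where $S=\alpha_1+\alpha_2$, $K=\alpha_1\alpha_2$ and $0<\alpha_1\le\alpha_2$. A neuron that reaches $1$ emits a spike and is reset to $0$, and $t_0\le t_1\le\dots$ are the spike times of the whole network. The function $F$ is $C^\infty$ and positive on $[0,1]$. We extend it to $\mathbb R$ with a positive lower bound and bounded derivatives.

A solution $e$ of the homogeneous field equation is called a \emph{free field} and is identified with $(e(0),\dot e(0))\in\mathbb R^2$. Let $\bar h$ be the free field $(0,K)$. The pulse $h$ equals $\bar h$ for $t\ge0$ and vanishes for $t<0$. Its Laplace transform is $K/P(\lambda)$, with $P(\lambda)=\lambda^2+S\lambda+K$. The $\alpha$-pulse corresponds to $\alpha_1=\alpha_2$.

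An orbit is \emph{regular} if $F(X)+gE(t)>0$ for all $X\in[0,1]$ and $t\ge0$. For $g>0$ this is automatic when $E(0)\ge0$ and $\dot E(0)+\alpha_1E(0)\ge0$, as for any field generated by past spikes. On a regular orbit the neurons keep their cyclic order, so that $t_n$ and $t_{n+N}$ belong to the same neuron.

\subsection{Main results}

In the asynchronous state of the infinite network $E=1/T$, where
\[
V(X)=F(X)+g/T>0,\qquad \int_0^1\frac{dX}{V(X)}=T .
\]
The potentials have the stationary density $1/(TV)$. The phase-response curve is $Z(s)=1/V(X(s))$, where $\dot X=V(X)$ and $X(0)=0$. The eigenvalues of this state are the zeros of~\cite{abbott,olmi14}
\begin{equation}
\chi(\lambda)=e^{\lambda T}-1-\frac{gK\lambda}{TP(\lambda)}\int_0^TZ(s)e^{\lambda s}ds .
\label{chi}
\end{equation}
The jump of the velocity field enters through
\[
\kappa=\frac{gK}{T}\,[Z(T)-Z(0)]=\frac{gK}{T}\,\frac{F(0)-F(1)}{V(0)V(1)} .
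\]
For small $g$, the real parts of the oscillatory eigenvalues are $g\,\re\mu_n+O(g^2)$, where
\[
\mu_n=\frac{\ii\gamma_nK}{T^2P(\ii\gamma_n)}\int_0^TZ(s)e^{\ii\gamma_ns}ds,\qquad \gamma_n=\frac{2\pi n}{T},
\]
is evaluated at $g=0$. We fix $F,\alpha_1,\alpha_2$ and assume strict linear stability in one of two forms.

\begin{itemize}
\item[(S)] The coupling $g$ is fixed, $\kappa>0$, and the only zero of $\chi$ in $\re\lambda\ge0$ is $\lambda=0$, which is simple.
\item[(W)] The coupling is weak, with sign $\varsigma=\pm1$. Moreover $\varsigma[F(0)-F(1)]>0$ and $\varsigma\,\re\mu_n<0$ for all $n\ge1$. In this case $T$ and $Z$ always refer to $g=0$.
\end{itemize}

In both cases a large network has a splay state $t_n=n\Delta$, with period $T_*=N\Delta$ close to $T$ (Appendix~\ref{app:smooth}). An orbit \emph{converges to the splay state} if $t_n-n\Delta$ has a limit.

\begin{theorem}\label{th:weak}
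Assume {\rm(W)}. There are $g_0>0$ and $N_0$ such that, for all $0<\varsigma g\le g_0$ and all $N\ge N_0$, a regular orbit converges to the splay state if and only if its initial potentials are distinct.
\end{theorem}

To state the second result, label the initial potentials so that $X^0>\dots>X^{N-1}$. Their gaps are $\xi_j=X^j-X^{j+1}$ for $j<N-1$ and $\xi_{N-1}=X^{N-1}+1-X^0$. The microscopic disorder and the macroscopic distance from the asynchronous state are
\[
H_{\rm in}=-\frac1N\sum_j\ln(N\xi_j),\qquad
\mathcal D=\sup_x\left|\frac{\#\{j:X^j\le x\}}N-\int_0^x\frac{dX}{TV}\right|+\left|E(0)-\frac1T\right|+|\dot E(0)| .
\]
Since $\mathcal D\ge1/(2N)$, a small distance requires a large network.

\begin{theorem}\label{th:strong}
Assume {\rm(S)}. For all $\bar H,\epsilon>0$ there is $\delta>0$, independent of $N$, such that every initial condition with $H_{\rm in}\le\bar H$ and $\mathcal D\le\delta$ converges to the splay state, with $|E(t)-1/T|\le\epsilon$ for all $t\ge0$.

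In particular, let the potentials be drawn independently from the stationary density, and let $|E(0)-1/T|+|\dot E(0)|$ be below a suitable positive constant. Then the probability of convergence tends to $1$ as $N\to\infty$.
\end{theorem}

For leaky integrate-and-fire (LIF) neurons, $F=a-X$ with $a>1$, one has $Z(s)=e^s/V(0)$, and $\re\mu_n$ has the sign of $K+S-\gamma_n^2$. Thus (W) holds for excitatory coupling exactly when
\begin{equation}
(1+\alpha_1)(1+\alpha_2)<1+\frac{4\pi^2}{T^2},\qquad T=\ln\frac a{a-1}.
\label{lif}
\end{equation}
This is the weak-coupling stability range of~\cite{abbott}. It includes the values $a=1.3$, $\alpha=3$ used in~\cite{olmi14}.

For the same neurons, (S) holds at every $0<g<1$ if $\alpha_2$ is small enough. Indeed, let $\re\lambda\ge0$. Since $|K/P|\le1$ and $\max gZ/T<1$, the function $\chi/\lambda=\int_0^Te^{\lambda s}[1-gKZ/(TP)]ds$ has no zero with $|\lambda|\le\lambda_0$, where $\lambda_0>0$ does not depend on the pulse. Any other zero satisfies $e^{\lambda T}=[w-Z(0)]/[w-Z(T)]$, with $w=T(1+\lambda)P/(gK\lambda)$. This requires both $\re w>0$ and $\re\lambda=O(K)$. But then $gK\,\re w/T=-(\mathrm{Im}\,\lambda)^2+O(\alpha_2)<0$, a contradiction.

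From now on $N$ is large. The positive constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on $N$ or on the state. In case (W) they do not depend on $g$ either.

\subsection{Event-driven map}

We sample the dynamics once per \emph{round}, that is, every $N$ spikes. Choose the origin of time so that
\[
t_n=n\Delta+\tau_n,\qquad \sum_{j=0}^{N-1}\tau_j=0 .
\]
For $t\ge t_0$ the field can be written as
\[
E(t)=e_*(t)+e(t)+\frac1N\sum_{m\ge0}h(t-t_m),\qquad e_*(t)=\frac1N\sum_{m<0}\bar h(t-m\Delta),
\]
where $e$ is a free field. The \emph{state} of the round is $z=(e,\tau_0,\dots,\tau_{N-1})$, and the splay state is $z=0$. The next round has the state $\R z=(e',\tau')$, where
\begin{equation}
\tau'_j=\tau_{N+j}-\theta,\qquad
(e_*+e')(t)=(e_*+e)(t+T_*+\theta)+\frac1N\sum_{m=0}^{N-1}\bar h(t+T_*+\theta-t_m),
\label{map}
\end{equation}
and $\theta$ is the mean of $\tau_N,\dots,\tau_{2N-1}$. We use the norms
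\[
\|z\|_p^p=|e|^p+\frac1N\sum_{j<N}|\tau_j|^p,\qquad
\|z\|_\infty=\max_{j<N}\{|e|,|\tau_j|\},\qquad
[z]=|e|+\max_{n\le N}\Big|\frac1N\sum_{j<n}\tau_j\Big| ,
\]
with $\|z\|=\|z\|_2$ and $\|\tau\|=\|(0,\tau)\|$. The norm $[z]$ is sensitive mainly to long waves. It satisfies $\|z\|_\infty/(2N)\le[z]\le2\|z\|$.

We work in the domain $\Omega=\{\|z\|_\infty\le M\}$. In case (S), $M$ is a small constant. In case (W), $M$ is arbitrary and $|g|\le g_0(M)$. A state is \emph{ordered} if $t_0<t_1<\dots<t_N$. The gaps, the changes of the displacements and the relative changes of the gaps are
\[
d_n=t_{n+1}-t_n,\qquad v_n=\tau_{n+N}-\tau_n,\qquad q_n=\frac{d_{n+N}}{d_n}-1=\frac{v_{n+1}-v_n}{d_n}.
\]
We need them only for $n\le4N$. The basic fact is that $q_n$ remains smooth when gaps close, with bounds independent of $N$.

\begin{lemma}\label{lem:smooth}
The functions $\tau_n$, $q_n$ and $\R$ extend smoothly from the ordered states to $\Omega$, with $|q_n|\le1/2$. Let $\zeta$ be a direction in state space, let $0\le i\le p$ with $p\in\{1,2,3\}$, and put $a_n=\|\zeta\|_p+|\zeta_{n\bmod N}|$. Then
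\[
|\partial_\zeta^i\tau_n|+|\partial_\zeta^iv_n|\le Ca_n^i,\qquad
|\partial_\zeta^iq_n|\le C(a_n+a_{n+1})^i,\qquad
|\partial_\zeta^i\theta|+|\partial_\zeta^ie'|\le C\|\zeta\|_p^i .
\]
In case {\rm(W)} the same bounds hold after one or two further derivatives in $g$, and $v_n=q_n=0$ at $g=0$.
\end{lemma}

The proof is given in Appendix~\ref{app:smooth}.

\section{Theory ($N=\infty$)}
\label{sec:mf}

In this section we assume (S). Let $\mathcal Z$ be the Hilbert space of pairs $z=(e,\tau)$, where $e$ is a free field and $\tau\in L^2(0,T)$ has zero mean. We set
\[
\|z\|^2=|e|^2+\frac1T\int_0^T\tau^2,\qquad [z]=|e|+\sup_{t\le T}\Big|\frac1T\int_0^t\tau\Big| .
\]
A state of the finite network is identified with a step function on $N$ equal intervals. This preserves both norms.

Put $\tau=0$ for $t<0$, and continue $\tau$ beyond $T$ by the Volterra equation
\begin{equation}
\tau(t+T)-\tau(t)=-g\int_0^TZ(s)\Big[e-\frac1T\dot h*\tau\Big](t+s)\,ds,\qquad t\ge0 .
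\label{volterra}
\end{equation}
Let $\theta_r$ be the mean of $\tau$ over $(rT,rT+T)$. The state after $r$ rounds is $(e_r,\tau(\cdot+rT)-\theta_r)$, where
\begin{equation}
e_r(t)=e(t+rT)-\frac1T\int_{-\infty}^{rT}\dot h(t+rT-s)[\tau(s)-\theta_r]\,ds,\qquad t\ge0 .
\label{er}
\end{equation}
Since $\int\dot h=0$, the shifted pair again solves Eq.~(\ref{volterra}). Hence this state equals $A^rz$ for a bounded operator $A$ on $\mathcal Z$. Although $A$ has no spectral gap, it dissipates the long waves in the following sense.

\begin{lemma}\label{lem:mf}
For every $\eta>0$ there is a bounded quadratic form $B\ge0$ on $\mathcal Z$ such that
\[
B(z)-B(Az)\ge[z]^2-\eta\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Integrate by parts in Eq.~(\ref{chi}). For $0\le\re\lambda\le1$ and large $|\lambda|$,
\[
e^{-\lambda T}\chi=\Big(1+\frac{gKZ(T)}{T|\lambda|^2}\Big)-e^{-\lambda T}\Big(1+\frac{gKZ(0)}{T|\lambda|^2}\Big)+O(|\lambda|^{-3}),
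\]
whose modulus is at least $\kappa/(2|\lambda|^2)$. For $\re\lambda\ge1$ and large $|\lambda|$, the modulus is at least $(1-e^{-T})/2$. Together with (S), this gives
\begin{equation}
|e^{-\lambda T}\chi(\lambda)|\ge c|\lambda|(1+|\lambda|)^{-3},\qquad\re\lambda\ge0 .
\label{lower}
\end{equation}

Define
\begin{equation}
\Gamma(x)=\int_0^TZ(s)h(x+s)\,ds,\qquad k=\frac gT\,\Gamma' .
\label{kernel}
\end{equation}
The function $f=\tau(\cdot+T)-\tau-k*\tau$ vanishes for $t<-T$, involves only the initial $\tau$ on $(-T,0)$, and equals $-g\int_0^T Z(s)e(t+s)ds$ for $t>0$. Thus $\|f\|_{L^2}\le C\|z\|$. For large $\re\lambda$, the Laplace transforms satisfy $\chi\hat\tau=\hat f$, and $e^{-\lambda T}\hat f$ lies in the Hardy space of the right half-plane.

Let $\phi$ be a Schwartz function supported in $[0,\infty)$ with $\int\phi=0$. Then $|\hat\phi|\le C|\lambda|(1+|\lambda|)^{-4}$. By Eq.~(\ref{lower}) and the Paley--Wiener theorem, $\phi*\tau$ and its derivative have $L^2$ norms at most $C_\phi\|z\|$. Consequently
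\begin{equation}
\sum_{r\ge0}|(\phi*\tau)(rT+T)|^2\le C_\phi\|z\|^2 .
\label{samples}
\end{equation}

Call a bounded linear functional $\ell$ \emph{admissible} if $\sum_r\ell(A^rz)^2\le C_\ell\|z\|^2$. These functionals form a vector space. By Eq.~(\ref{samples}), it contains $\int_0^T\phi(T-s)\tau(s)ds$ for every $\phi\in C_c^\infty(0,T)$ of zero mean.

Next, Eq.~(\ref{er}) gives $e_r(0)=e(rT)+(\phi_1*\tau)(rT+T)$. Here $\phi_1$ has zero integral, is constant on $(0,T)$, and coincides with a free field on $(T,\infty)$. We can add a bounded function $\phi_0$ of zero mean, supported in $[0,T]$, so that $\phi_0+\phi_1$ is a Schwartz function. Therefore $e(0)+\int_0^T\phi_0(T-s)\tau(s)ds$ is admissible. The same construction applies to $\dot e(0)$. Only $z=0$ is annihilated by all these functionals, so there is a sequence $\ell_1,\ell_2,\dots$ of admissible functionals that is dense in the dual of $\mathcal Z$.

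For some $m$ we have $[z]^2\le\eta\|z\|^2+m\sum_{j\le m}\ell_j(z)^2$ on $\mathcal Z$. Otherwise, unit vectors $z_m$ violating these inequalities would tend weakly to zero. The Arzel\`a--Ascoli theorem would then give $[z_m]\to0$, whereas $[z_m]^2>\eta$. The form $B(z)=m\sum_{j\le m}\sum_{r\ge0}\ell_j(A^rz)^2$ has the required properties.
\end{proof}

\section{Theory (finite $N$)}
\label{sec:finite}

\subsection{The entropy balance}

Let $\psi(x)=x-1-\ln x\ge0$. The entropy of an ordered state is
\[
H(z)=\frac1N\sum_n\omega_n\,\psi\Big(\frac{d_n}\Delta\Big),\qquad \omega_n=\max\Big\{0,\,1-\Big|\frac nN-1\Big|\Big\}.
\]
The weights satisfy $\omega_n+\omega_{n+N}=1$ for $0\le n\le N$. They avoid boundary terms that would single out one neuron.

\begin{theorem}[$H$-theorem]\label{th:H}
Assume {\rm(S)} with $M$ small enough, or {\rm(W)} with any $M$ and $0<\varsigma g\le g_0(M)$. For all large $N$ there is a function $B$ on $\Omega$, with $0\le B\le C\|z\|^2$, such that $\Ly=H+B$ satisfies
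\begin{equation}
\Ly(\R z)\le\Ly(z)-c|g|\,\|z\|^2
\label{Hthm}
\end{equation}
whenever $z$ is ordered and $z,\R z\in\Omega$. Every ordered orbit that remains in $\Omega$ converges to the splay state.
\end{theorem}

The last statement follows from Eq.~(\ref{Hthm}). If $\|z\|\le cN^{-3/2}$, all gaps lie in $[\Delta/2,2\Delta]$, and $\Ly\le CN^2\|z\|^2$. Hence in every round $\Ly$ decreases by at least $c|g|\min\{N^{-3},N^{-2}\Ly\}$. It follows that $\Ly$, and with it $\|z\|$, tends to zero exponentially. The shifts $\theta=O(\|z\|)$ are then summable, so $t_n-n\Delta$ converges.

To prove Eq.~(\ref{Hthm}), consider the entropy loss $\Sigma=H-H\circ\R$. Since $d_{n+N}-d_n=v_{n+1}-v_n$, summation by parts gives
\begin{equation}
\Sigma=\frac1N\sum_n\omega_n\ln(1+q_n)+\frac1{T_*}\sum_n(\omega_n-\omega_{n-1})v_n .
\label{sigma}
\end{equation}
While $H$ is singular at a distance of order $1/N$ from the origin, $\Sigma$ is smooth on all of $\Omega$. By Lemma~\ref{lem:smooth},
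\begin{equation}
|\partial_\zeta^p\Sigma|\le C\|\zeta\|_p^p,\qquad p=2,3,
\label{sigmabound}
\end{equation}
and in case (W) the same holds for $\partial_g\Sigma$ and $\partial_g^2\Sigma$. Furthermore, $\Sigma$ and its gradient vanish at $z=0$, because $\psi(1)=\psi'(1)=0$. Thus
\begin{equation}
\Sigma(z)=Q(z)+O(\|z\|_\infty\|z\|^2),
\label{taylor}
\end{equation}
where the quadratic form $Q$ depends only on the linearized dynamics. The latter is described by the next lemma, proved in Appendix~\ref{app:lin}. A tilde denotes the linear part at $z=0$.

\begin{lemma}\label{lem:lin}
In both cases $|\tilde v_n|\le C|g|\,[z]$. In case {\rm(S)}, moreover, $\|\tilde\R z-Az\|\le C\|z\|/N$ and
\begin{equation}
\tilde q_n=O([z]),\qquad
\frac{\tilde q_n-\tilde q_{n-1}}\Delta=\frac\kappa{12}(\tilde\tau_{n-1}+10\tilde\tau_n+\tilde\tau_{n+1})+O([z]).
\label{second}
\end{equation}
\end{lemma}

We also need the fact that a spike cannot be displaced far without displacing its neighbors.

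\begin{lemma}\label{lem:order}
Ordered states in $\Omega$ satisfy $\|z\|_\infty^3\le C\|z\|^2$ and $|v_n|\le C|g|\,\|z\|$.
\end{lemma}

\begin{proof}
Put $m=\|z\|_\infty$. Lemmas~\ref{lem:smooth} and~\ref{lem:lin} give $|v_n|\le C|g|(\|z\|+m^2)$. By reducing $M$ or $g_0$ we may assume $C|g|m\le1/4$. If $m=|e|$ or $|v_0|>m/2$, then $m\le C\|z\|$, and the first bound follows.

Otherwise $|\tau_j|=m$ for some $j<N$. Ordering gives $\tau_{n+1}\ge\tau_n-\Delta$ and $\tau_0\ge\tau_{N-1}-\Delta-m/2$. Move cyclically from $j$, forwards if $\tau_j>0$ and backwards otherwise. We meet at least $\min\{N,m/(4\Delta)\}$ displacements of modulus at least $m/4$, so $\|z\|^2\ge cm^3$.

In either case $m^2\le C\|z\|$, since $m\le M$. This gives the second bound.
\end{proof}

\subsection{Finite coupling}

We now prove Eq.~(\ref{Hthm}) in case (S). Put $u_n=(\tilde\tau_{n+1}-\tilde\tau_n)/\Delta$, so that $u_{n+N}=u_n+\tilde q_n$. Expanding $\psi$ and summing by parts,
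\begin{align*}
Q&=\frac1{2N}\sum_n\omega_n(u_n^2-u_{n+N}^2)\\
&=\frac1N\sum_n\omega_n\tilde\tau_n\frac{\tilde q_n-\tilde q_{n-1}}\Delta
+\frac1{T_*}\sum_n(\omega_n-\omega_{n-1})\tilde\tau_n\tilde q_{n-1}-\frac1{2N}\sum_n\omega_n\tilde q_n^2 .
\end{align*}
By Lemma~\ref{lem:lin}, the last two sums are $O(\|z\|[z])$, and $\tilde\tau_n=\tau_{n\bmod N}+O([z])$. With cyclic indices we obtain
\begin{equation}
Q=\frac\kappa{12N}\sum_{j=0}^{N-1}\tau_j(\tau_{j-1}+10\tau_j+\tau_{j+1})+O(\|z\|[z])\ \ge\ \frac\kappa2\|z\|^2-C_1[z]^2 .
\label{garding}
\end{equation}
Here we used that the cyclic term is at least $2\kappa\|\tau\|^2/3$, and that $|e|\le[z]$.

Let $B$ be $C_1$ times the form of Lemma~\ref{lem:mf} with $\eta=\kappa/(4C_1)$. Then $Q+B-B\circ A\ge\kappa\|z\|^2/4$. Lemmas~\ref{lem:smooth} and~\ref{lem:lin} give $\|\R z-Az\|\le C(\|z\|_\infty+1/N)\|z\|$. Together with Eq.~(\ref{taylor}), this yields
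\[
\Ly(z)-\Ly(\R z)\ge\Big(\frac\kappa4-C\|z\|_\infty-\frac CN\Big)\|z\|^2 ,
\]
which proves Eq.~(\ref{Hthm}) for small $M$ and large $N$.

As a check, consider a wave $\tau_j\propto\cos j\varphi$. The cyclic term in Eq.~(\ref{garding}) equals $\kappa(5+\cos\varphi)\|\tau\|^2/6$, while $H\simeq(1-\cos\varphi)\|\tau\|^2/\Delta^2$. The corresponding exponent is
\[
-\frac{Q}{2TH}\simeq-\frac{\kappa T}{12N^2}\Big(\frac6{1-\cos\varphi}-1\Big),
\]
which is the short-wavelength spectrum found in Eq.~(7) of~\cite{olmi12}.

\subsection{Weak coupling}

In case (W) the state is not small, and we expand in $g$ instead. Let $\Sigma_1=\partial_g\Sigma|_{g=0}$. Since $\Sigma$ vanishes at $g=0$, Eq.~(\ref{sigmabound}) gives
\begin{equation}
\Sigma=g\Sigma_1+O(g^2\|z\|^2).
\label{gexp}
\end{equation}
At $g=0$ the spike train is periodic, $t_{n+N}=t_n+T$. Continue it to negative $n$, and define the free field $e_\tau$ by $e_*+e_\tau=N^{-1}\sum_{m<0}\bar h(\cdot-t_m)$. On sets where $\max|\tau_j|$ is bounded, $e_\tau$ is Lipschitz in the norm $\|\tau\|$. It vanishes at $\tau=0$ and differs from its linear part by $O(\|\tau\|^2)$.

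\begin{lemma}\label{lem:weak}
If $\tau$ is ordered at $g=0$, then $\varsigma\Sigma_1(e_\tau,\tau)\ge c\|\tau\|^2$.
\end{lemma}

\begin{proof}
All quantities are taken at $g=0$, and all integrals are over one period. Let $J=N^{-1}\sum_{n\in\mathbb Z}\delta(t-t_n)$ and $W=\Gamma*J$, with $\Gamma$ as in Eq.~(\ref{kernel}). To first order in $g$, $t_{n+N}-t_n=T-gW(t_n)$. The second sum in Eq.~(\ref{sigma}) then cancels by periodicity, and
\[
\Sigma_1=-\frac1N\sum_{n=0}^{N-1}\frac{W(t_{n+1})-W(t_n)}{d_n}.
\]
On the $n$th gap write $t=t_n+\sigma d_n$, with $0\le\sigma<1$, and define
\[
U(t)=(1-\sigma)\tau_n+\sigma\tau_{n+1}-\bar\tau,\qquad\rho(t)=\Delta(\sigma-\tfrac12),
\]
where the constant $\bar\tau$ makes $\int U=0$. Then $1/(Nd_n)=(1-U')/T$ and $TJ=1-(U+\rho)'$. Therefore
\[
T\Sigma_1=\int U'W'=\frac1T\int U\;\Gamma'''*(U+\rho).
\]
The distribution $\Gamma'''/T$ consists of the atoms $KZ(T)/T$ at $-T$ and $-KZ(0)/T$ at $0$, and of an integrable density $G$ of bounded variation. On periodic functions the atoms act as multiplication by $\kappa_1=K[Z(T)-Z(0)]/T$, and $\varsigma\kappa_1>0$. Thus
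\begin{equation}
T\Sigma_1=\frac1T\int U\;\Gamma'''*U+\kappa_1\int U\rho+\int U\;G*\rho .
\label{three}
\end{equation}

The first term is diagonal in Fourier space, with coefficients $-T\gamma_n^2\,\re\mu_n$. They all have the sign $\varsigma$ by (W), and they tend to $\kappa_1$ by the Riemann--Lebesgue lemma. Hence $\varsigma$ times this term is at least $c\|U\|_{L^2}^2$.

The second term also has the favorable sign, because
\[
\int U\rho=\frac\Delta{12}\sum_nd_n(d_n-\Delta)=\frac\Delta{12}\sum_n(d_n-\Delta)^2 .
\]

For the third term, note that $\rho$ is the derivative of the continuous function $-\Delta d_n\sigma(1-\sigma)/2$. Since $G$ has bounded variation, $\|G*\rho\|_{L^2}^2\le C\Delta^2\sum d_n^3$. Moreover,
\[
\sum_n d_n^3\le2T\Delta^2+2\sum_n d_n(d_n-\Delta)^2\le2T\Delta^2+24\|U\|_{L^2}^2 .
\]
For large $N$, Eq.~(\ref{three}) therefore gives $\varsigma\Sigma_1\ge c\|U\|_{L^2}^2-CN^{-2}\|U\|_{L^2}$.

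With $U_n=U(t_n)$, we have $\|U\|_{L^2}^2=\frac13\sum d_n(U_n^2+U_nU_{n+1}+U_{n+1}^2)$. On inserting $d_n=\Delta+U_{n+1}-U_n$, the cubic terms telescope. Thus $\|U\|_{L^2}^2\ge\frac\Delta3\sum U_n^2\ge\frac T3\|\tau\|^2$. This proves the lemma when $\|\tau\|\ge C_2N^{-2}$, for a suitable $C_2$.

In the remaining ball, $\max|\tau_j|\le C_2N^{-3/2}$, so all its points are ordered. By Eq.~(\ref{sigmabound}) for $\partial_g\Sigma$, the function $\varsigma\Sigma_1(e_\tau,\tau)$ differs there from a quadratic form by $O(N^{-3/2}\|\tau\|^2)$. On the boundary sphere, this form is at least $c\|\tau\|^2/2$ by what we have just proved. By homogeneity the same holds inside, which completes the proof.
\end{proof}

We now choose
\[
B(z)=\int_0^\infty \exp(\alpha_1t)\,[e(t)-e_\tau(t)]^2dt ,
\]
which is comparable to $|e-e_\tau|^2$. At $g=0$, the map leaves $\tau$ unchanged and translates $e-e_\tau$ by $T$, so that $B\circ\R\le \exp(-\alpha_1T)B$. By Lemma~\ref{lem:smooth}, switching on the coupling changes $\R z$ by $O(|g|\|z\|)$ in norm. Hence
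\begin{equation}
B-B\circ\R\ge cB-Cg^2\|z\|^2 .
\label{Bweak}
\end{equation}

Let $z$ be ordered at coupling $g$. Multiply $t_0,\dots,t_N$ by $T/(t_N-t_0)=T/(T_*+v_0)$ and recenter. The resulting displacements $\tau^0$ are ordered at $g=0$. Lemma~\ref{lem:order} and $T_*=T+O(g)$ give $\|\tau^0-\tau\|\le C|g|\|z\|$. Thus $z^0=(e_{\tau^0},\tau^0)$ satisfies $\|z-z^0\|^2\le CB+Cg^2\|z\|^2$. The Hessian of $\Sigma_1$ is bounded and its gradient vanishes at the origin. By Lemma~\ref{lem:weak}, for small $g$,
\[
\varsigma\Sigma_1(z)\ge c\|z^0\|^2-C(\|z\|+\|z^0\|)\|z-z^0\|\ge c\|z\|^2-CB .
\]
Combining this with Eqs.~(\ref{gexp}) and (\ref{Bweak}), we find
\[
\Ly-\Ly\circ\R\ge(c|g|-Cg^2)\|z\|^2+(c-C|g|)B .
\]
This completes the proof of Theorem~\ref{th:H}.

\section{The basin of attraction}
\label{sec:basin}

It remains to show that the orbits of Theorems~\ref{th:weak} and~\ref{th:strong} eventually stay in $\Omega$.

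\subsection{Arbitrary initial conditions at weak coupling}

On a regular orbit, each neuron fires at most $1+\max_{[0,1]}F+|g|\sup_I|E|$ times in a unit interval $I$. Summing the pulses gives
\[
|E(t)|+|\dot E(t)|\le o(1)+C+C|g|\sup_{0\le s\le t}e^{-\alpha_1(t-s)/2}|E(s)| ,
\]
where only the decaying term $o(1)$ depends on the initial field. If $C|g|\le1/2$, the field is bounded and $\limsup(|E|+|\dot E|)\le2C$. Eventually, therefore, $t_{n+N}-t_n=T+O(g)$, and all states satisfy $\|z\|_\infty\le M$ with $M$ independent of $g$, $N$ and the orbit.

Distinct potentials remain distinct, so Theorem~\ref{th:H} gives convergence. Equal potentials remain equal, which excludes convergence. This proves Theorem~\ref{th:weak}.

\subsection{Disordered initial conditions at finite coupling}

We first translate the hypotheses of Theorem~\ref{th:strong} into properties of the state $z_0$ of the first round. Let $\varepsilon=E-1/T$, and let $\mathcal N(t)$ be the number of spikes per neuron up to time $t$. The phases $\int_0^{X^j}dX/V$, continued across resets, start within $T\delta$ of $T(1-j/N)$ and have velocities $1+O(\varepsilon)$. As long as $\varepsilon$ is small,
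\[
|\mathcal N(t)-t/T|\le C\delta+C\int_0^t|\varepsilon|,\qquad
|\varepsilon(t)|+|\dot\varepsilon(t)|\le C\delta+C\sup_{s\le t}|\mathcal N(s)-s/T| .
\]
The second bound follows by integrating the field equation. By Gronwall's inequality, all these quantities are $O(\delta)$ on $[0,7T]$. Since $1/N\le2\delta$ and $e_*=(1/T,0)+O(1/N)$, we get $\|z_0\|_\infty\le C\delta$.

The velocities are bounded above and below, and $F'$ is bounded. Hence $d_j\ge c\xi_j$ for $j<N$. For the last gap, this is seen by inserting a test neuron that starts from $0$ at the initial time. Also $d_{j+N}\ge d_j/2$. Thus $z_0$ is ordered, and
\begin{equation}
\|z_0\|_\infty\le C\delta,\qquad\Ly(z_0)\le\bar H+C .
\label{start}
\end{equation}

If $\Ly(z_0)$ were small, Eq.~(\ref{Hthm}) and Lemma~\ref{lem:order} would confine the orbit. For random potentials, however, the entropy is of order one, and we must exclude that its release excites a macroscopic motion. To do so, we coarse-grain over blocks of $b$ gaps, with $1\le b\le N$:
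\[
D_n=t_{n+b}-t_n,\qquad H_b=\frac1N\sum_n\omega_n\,\psi\Big(\frac{D_n}{b\Delta}\Big),\qquad\Sigma_b=H_b-H_b\circ\R .
\]
The following estimates are proved in Appendix~\ref{app:coarse}.

\begin{lemma}\label{lem:coarse}
In case {\rm(S)}, ordered states in $\Omega$ satisfy, uniformly in $b$,
\[
\Sigma_b\ge-C\|z\|^2,\qquad\Sigma_b\ge\Sigma-C\,\frac{b-1}N .
\]
\end{lemma}

Together with Theorem~\ref{th:H}, they show that $\Ly_b=H_b+B\ge0$ satisfies
\begin{equation}
\Ly_b(\R z)-\Ly_b(z)\le\min\Big\{C\|z\|^2,\ C\frac{b-1}N-c\|z\|^2\Big\}.
\label{two}
\end{equation}

Let $z_r=\R^rz_0$, and fix a small $\epsilon$. Suppose that there is a first round $R$ with $\|z_R\|_\infty>\epsilon$. Since $\|\R z\|_\infty\le C\|z\|_\infty$, the states $z_0,\dots,z_{R+1}$ lie in $\Omega$, and $R\to\infty$ as $\delta\to0$, uniformly in $N$. Lemma~\ref{lem:order} and Eqs.~(\ref{Hthm}), (\ref{start}) give
\[
\|z_R\|^2\ge c\epsilon^3,\qquad\sum_{r\le R}\|z_r\|^2\le C(\bar H+1).
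\]
Put $m_0=\lceil\epsilon^{-4}\rceil$ and $m_{i+1}=m_i^9$, and consider the disjoint windows $m_i<R-r\le m_{i+1}$. If $\delta$ is small enough, depending only on $\epsilon$ and $\bar H$, more than $C(\bar H+1)\epsilon^{-4}$ of them fit in $[0,R]$. In one of them, say $m<R-r\le m^9$, the sum of $\|z_r\|^2$ is at most $\epsilon^4$.

This window contains a round $r_1$ with $\|z_{r_1}\|^2\le2m^{-9}$, and so $\|z_{r_1}\|_\infty\le Cm^{-3}$. Choose $b=\lceil N/m^2\rceil$. In round $r_1$ we have $D_n/(b\Delta)=1+O(1/m)$, whence $\Ly_b(z_{r_1})\le Cm^{-2}$. Use the first bound of Eq.~(\ref{two}) until the window ends, and the second one for the last $m+1$ rounds. The result is
\[
0\le\Ly_b(z_{R+1})\le\frac C{m^2}+C\epsilon^4+C\,\frac{m+1}{m^2}-c\epsilon^3\le C\epsilon^4-c\epsilon^3 ,
\]
which is impossible for small $\epsilon$.

Hence $\|z_r\|_\infty\le\epsilon$ for all $r$, and Theorem~\ref{th:H} gives convergence. The field satisfies $|E-1/T|\le C(\epsilon+\delta)$ throughout. After renaming $\epsilon$, this is the first part of Theorem~\ref{th:strong}.

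Finally, let the potentials be independent with the stationary density, whose maximum we call $p_{\max}$. Their empirical distribution converges uniformly to the stationary one. The numbers $p_{\max}\xi_j$ dominate spacings of a uniform sample, which can be represented as independent exponential variables divided by their sum. For such spacings, the law of large numbers shows that the mean of $-\ln(N\times\text{spacing})$ tends to Euler's constant $0.577\ldots$ Thus $H_{\rm in}\le1+\ln p_{\max}$ with probability tending to one, and the second part follows.

\section{Summary and open problems}
\label{sec:sum}

We have studied large networks with second-order pulses, a jump in the velocity field and a strictly stable mean-field spectrum. In these networks the entropy lost in one round is a smooth function of the spike times, uniformly in $N$, even though the entropy itself diverges on every clustered configuration. This is what allows the linear theory to control a macroscopic region of phase space. The $1/N^2$ scaling of the Floquet exponents makes the final approach slow, but it does not confine the basin to a vanishing neighborhood.

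Several questions remain open. In Theorem~\ref{th:strong} the admissible distance $\delta$ depends on the entropy bound, and the value produced by the proof is extremely small. We do not know whether this dependence can be removed. Nor do we know whether, for LIF neurons, the global convergence of Theorem~\ref{th:weak} persists at finite coupling up to the onset of partial synchronization.

Finally, the argument relies on the local term in Eq.~(\ref{garding}), which dominates the cubic remainder. This term is absent for the continuous velocity fields and the smoother pulses also considered in~\cite{olmi14}. The size of the basin in those cases is not determined by our method.

\appendix

\section{The splay state and the smoothness of the map}
\label{app:smooth}

\emph{The splay state.} A spike train with spacing $T'/N$ generates the field $1/T'+O(1/N)$. In this field, a neuron reset at a spike time reaches threshold after a time $\int_0^1dX/(F+g/T')+O(1/N)$, which is continuous in $T'$. A splay state is obtained when this time equals $T'$.

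In case (S), the derivative of $T'-\int_0^1 dX/(F+g/T')$ at $T$ is $\chi'(0)/T\ne0$. The intermediate value theorem gives a solution $T_*=T+O(1/N)$. In case (W), set $t=T'y$. The field becomes $N^{-1}\sum_{m\le Ny}\bar h(T'(y-m/N))$, whose derivatives in $T'$ are bounded uniformly in $N$. The implicit function theorem at $g=0$ gives $T_*(g)$ with uniformly bounded derivatives, and the same then holds for $e_*$.

\emph{The extension.} Let $\varphi_t$ be the flow of $\mathbf x=(X,E,\dot E)$ without spikes or reset. A spike adds $\mathbf k/N$ to $\mathbf x$, where $\mathbf k=(0,0,K)$. The variable $\mathbf y=\varphi_{-t}(\mathbf x)$ is constant between spikes. The spike at $t_m$ acts on it as the kick
\begin{equation}
\mathbf y\mapsto\mathbf y+\frac1N\mathbf f(\mathbf y,t_m,g),\qquad
\mathbf f(\mathbf y,t,g)=\int_0^1D\varphi_{-t}\big(\varphi_t(\mathbf y)+\sigma\mathbf k/N\big)\,\mathbf k\,d\sigma .
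\label{kick}
\end{equation}
For bounded $t$, the function $\mathbf f$ is bounded. Its derivatives are bounded on bounded sets, uniformly in $N$.

Start a neuron at time $t$ from $X=0$, with the free field $e_*+e+N^{-1}\sum_{0\le m\le n}\bar h(\cdot-t_m)$. Apply the kicks $m=n+1,\dots,n+N$ in this order, whether or not the times are ordered. Let $\Phi_n(t)$ be the time $t'$ near $t+T$ at which the first component of $\varphi_{t'}(\mathbf y)$ equals $1$. Define $t_{n+N}$ in the same way, with $t=t_n$ and the last kick omitted. This determines the times up to $t_{6N}$ recursively.

In case (W) the crossings exist and are uniformly transversal, because $\dot X=F+O(g)$. In case (S) the same holds by the implicit function theorem, as long as $|e|$ and the $|\tau_m|$ involved are below a fixed constant. The first-derivative bound below, applied along the segment from $0$ to $z$, gives $|\tau_m|\le C\|z\|_\infty$. So this condition holds throughout $\Omega$ if $M$ is small. In both cases the crossing time is a function of $(\mathbf y,g)$ with bounded derivatives.

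A kick does not change $X$ at the instant when it is applied. Hence $\Phi_n(t_n)=t_{n+N}$ and $\Phi_n(t_{n+1})=t_{n+N+1}$, so that $d_{n+N}=(1+q_n)d_n$ with
\begin{equation}
1+q_n=\int_0^1\Phi_n'(t_n+\sigma d_n)\,d\sigma .
\label{qext}
\end{equation}
This formula defines $q_n$ on all of $\Omega$.

\emph{The bounds.} Let $\partial$ be a derivative of order $i\le p$ along $\zeta$, combined in case (W) with derivatives in $g$. We show that $|\partial t_n|\le Ca_n^i$, and that $|\partial\mathbf y|\le Ca_n^i$ for all vectors met in the computation of $t_{n+N}$. The proof is by induction on the total order, the case of order zero being boundedness.

In the chain rule, each term is either linear in a derivative of top order or a product of derivatives of lower order. By the induction hypothesis, the $m$th kick therefore increases $|\partial\mathbf y|$ by at most
\[
\frac CN\left[\,|\partial\mathbf y|+|\partial t_m|+(a_n+a_m)^i\,\right].
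\]
H\"older's inequality gives $N^{-1}\sum_{m\le6N}a_m^i\le C\|\zeta\|_p^i$. The initial vector is a smooth function of $t_n$, $g$, $e$ and $N^{-1}\sum_{m\le n}\bar h(\cdot-t_m)$. Summing over the kicks, we obtain
\[
|\partial\mathbf y|+|\partial t_{n+N}|\le C\Big(|\partial t_n|+a_n^i+\frac1N\sum_{m<n+N}|\partial t_m|\Big).
\]
The bound on $\partial t_n$ is immediate in the first round. If it holds up to a given round, the discrete Gronwall inequality bounds the last sum by $C\|\zeta\|_p^i$ throughout the next one. Since $a_{n+N}=a_n$, the induction closes.

The same argument applies to a neuron started at $t_n+\sigma d_n+u$, with $u$ treated as a further parameter like $g$. Taking one derivative in $u$ gives the bounds on $q_n$ through Eq.~(\ref{qext}). The bounds on $\theta$ and $e'$ follow by averaging and from Eq.~(\ref{map}).

Since $q_n$ vanishes at $z=0$ and at $g=0$, we have $|q_n|\le1/2$ for small $M$ or $g_0$. For an ordered state all gaps are therefore positive. The velocities are positive as well, so the construction reproduces the true dynamics. This proves Lemma~\ref{lem:smooth}.

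\section{The linearized map}
\label{app:lin}

Let $E_*$ be the field of the splay state and $X_*$ the potential of the neuron reset at $t=0$. Define
\[
Z_*(s)=\frac1{\dot X_*(T_*)}\exp\int_s^{T_*}F'(X_*)\,dt .
\]
This function and its first two derivatives are uniformly bounded. Let $k_*$ be the kernel of Eq.~(\ref{kernel}), with $Z_*,T_*$ in place of $Z,T$. The perturbation of the field is $e-N^{-1}\sum_m\tilde\tau_m\dot h(\cdot-m\Delta)$. Linearizing the threshold condition gives
\begin{equation}
\tilde v_n=\nu\tilde\tau_n+\Delta\sum_{m\ge0}k_*\big((n-m)\Delta\big)\tilde\tau_m-g\int_0^{T_*}Z_*(s)\,e(n\Delta+s)\,ds ,
\label{lin}
\end{equation}
where $\nu=Z_*(0)\dot X_*(0)-1$. Since $(Z_*\dot X_*)'=gZ_*\dot E_*$, we have $\nu=-g\int_0^{T_*}Z_*\dot E_*$.

The function $\dot E_*$ has zero mean on each gap and a bounded derivative there, so it is $O(1/N)$. The field equation then gives $\ddot E_*=-K/T_*+O(1/N)$ between spikes. Hence $\dot E_*(n\Delta+\sigma\Delta)=(K/N)(\frac12-\sigma)+O(N^{-2})$. On each gap, expand $Z_*$ around the midpoint. The constant term integrates to zero exactly, and the linear terms add up to
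\begin{equation}
\nu=\frac{gK\Delta^2}{12T_*}\,[Z_*(T_*)-Z_*(0)]+O(|g|N^{-3}).
\label{nu}
\end{equation}

The kernel $k_*$ is continuous and vanishes for $x\le-T_*$. Its second derivative consists of the atoms
\begin{equation}
\frac{gK}{T_*}\big[Z_*(T_*)\,\delta(x+T_*)-Z_*(0)\,\delta(x)\big]
\label{atoms}
\end{equation}
and of a density. This density, $k_*'$ and $k_*$ all have total variation $O(|g|)$.

Put $s_m=N^{-1}\sum_{j<m}\tilde\tau_j$. Summation by parts in Eq.~(\ref{lin}) and the definition of $\tilde v_j$ give, respectively,
\[
|\tilde v_n|\le C|g|\Big(|e|+\max_{m\le n+N}|s_m|\Big),\qquad
|s_m|\le C[z]+\frac CN\sum_{j<m-N}|\tilde v_j| .
\]
By Gronwall's inequality, $\tilde v_n=O(|g|[z])$, while $s_m$ and $\tilde\tau_m/N$ are $O([z])$.

Now assume (S), so that $Z_*=Z+O(1/N)$ and $\nu/\Delta^2=\kappa/12+O(1/N)$. We have $\tilde q_n=(\tilde v_{n+1}-\tilde v_n)/\Delta$. The difference quotient of $k_*$ is an average of $k_*'$ and has bounded variation. Another summation by parts gives $\tilde q_n=O([z])$.

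The second difference quotient of $k_*$ is the average of $k_*''$ with the weight $\Delta^{-1}\max\{0,1-|x|/\Delta\}$. The density in $k_*''$ again contributes $O([z])$. The atoms (\ref{atoms}) sit at lattice points, and select $m=n+N$ and $m=n$. Therefore
\[
\frac{\tilde q_n-\tilde q_{n-1}}\Delta=\frac\nu{\Delta^2}(\tilde\tau_{n+1}-2\tilde\tau_n+\tilde\tau_{n-1})
+\frac{gK}{T_*}\big[Z_*(T_*)\tilde\tau_{n+N}-Z_*(0)\tilde\tau_n\big]+O([z]).
\]
Since $\tilde\tau_{n+N}=\tilde\tau_n+O([z])$, this is Eq.~(\ref{second}).

Finally, $k$ is Lipschitz and $k_*=k+O(1/N)$. By Eq.~(\ref{lin}), the step function $\tilde\tau$ solves Eq.~(\ref{volterra}) on $(0,T)$ up to an error of $L^2$ norm $O(\|z\|/N)$. By Gronwall's inequality, it differs from the exact solution on $(T,2T)$ by the same order. The linear part of $e'$ in Eq.~(\ref{map}) is
\[
e(t+T_*)-\frac1N\sum_{m<N}\dot h(t+T_*-m\Delta)\tau_m+\tilde\theta\,\dot e_*(t),\qquad t\ge0 .
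\]
Since $\dot e_*=-\bar h/T+O(1/N)$, this agrees with Eq.~(\ref{er}) for $r=1$ up to $O(\|z\|/N)$. Lemma~\ref{lem:lin} is proved.

\section{The coarse-grained entropy}
\label{app:coarse}

Put $\Lambda_j=\ln(1+q_j)$. The ratio $D_{n+N}/D_n$ is the average of $1+q_j$ over $n\le j<n+b$, with weights $d_j/D_n$. By concavity of the logarithm,
\begin{equation}
\Sigma_b\ge\frac1b\sum_{i=0}^{b-1}\Sigma^{(i)}+\frac1N\sum_n\omega_n\varrho_n,\qquad
\varrho_n=\sum_{j=n}^{n+b-1}\Big(\frac{d_j}{D_n}-\frac1b\Big)\Lambda_j .
\label{jensen}
\end{equation}
Here $\Sigma^{(i)}$ is Eq.~(\ref{sigma}) with the weights shifted by $i$. That formula gives $\Sigma^{(i)}=\Sigma+O(i/N)$. Moreover, $\Sigma^{(i)}$ satisfies Eq.~(\ref{sigmabound}) and vanishes with its gradient at the origin, so $\Sigma^{(i)}=O(\|z\|^2)$. It remains to estimate $\varrho_n$, which is zero for $b=1$.

\emph{The bound of order $b/N$.} Let $\Phi(t)$ be the firing time of a test neuron reset at time $t$ in the actual field. Its derivative,
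\[
\Phi'(t)=\frac{F(0)+gE(t)}{F(1)+gE(\Phi(t))}\exp\int_t^{\Phi(t)}F'(X)\,ds ,
\]
is uniformly Lipschitz, because $E$ is. Since $1+q_j$ is the mean of $\Phi'$ over the $j$th gap, the numbers $\Lambda_j$ in one block differ by $O(D_n)$. Thus $|\varrho_n|\le CD_n$. As $\sum_n\omega_nD_n\le Cb$, the second inequality of Lemma~\ref{lem:coarse} follows.

\emph{The bound of order $\|z\|^2$.} By Lemmas~\ref{lem:lin} and~\ref{lem:order}, both $\tau_j$ and $\tilde\tau_j$ equal $\tau_{j\bmod N}+O(\|z\|)$. Put $w_j=\|z\|+|\tau_{j-1}|+|\tau_j|+|\tau_{j+1}|$, so that $N^{-1}\sum_{1\le j\le3N}w_j^2\le C\|z\|^2$. Lemma~\ref{lem:smooth} and Eq.~(\ref{second}) give
\begin{equation}
\Lambda_j=\tilde q_j+O(\|z\|^2+\tau_j^2+\tau_{j+1}^2),\qquad|\tilde q_j-\tilde q_{j-1}|\le C\Delta w_j .
\label{split}
\end{equation}

Consider first the linear part $\tilde q_j$. With $\sigma_j=(t_j-t_n)/D_n\in[0,1]$, the partial sums of the coefficients in $\varrho_n$ are
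\[
\sigma_j-\frac{j-n}b=\frac{\tau_j-\tau_n-\sigma_j(\tau_{n+b}-\tau_n)}{b\Delta}.
\]
They vanish at both ends of the block. After summation by parts, the linear part contributes at most $Cb^{-1}\sum_jw_j(w_j+w_n+w_{n+b})$ to $|\varrho_n|$. The average of this expression over $n$ is $O(\|z\|^2)$.

For the remainder in Eq.~(\ref{split}), the term $\|z\|^2$ and the terms with weight $1/b$ also average to $O(\|z\|^2)$. We are left with $\sum_j(d_j/D_n)(\tau_j^2+\tau_{j+1}^2)$.

If $D_n<b\Delta/2$, then $|\tau_j-\tau_n|\le b\Delta\le2|\tau_{n+b}-\tau_n|$ throughout the block. The sum is then $O(\tau_n^2+\tau_{n+b}^2)$, whose average is $O(\|z\|^2)$.

In the other blocks $d_j/D_n\le2d_j/(b\Delta)$, and each $j$ belongs to at most $b$ blocks. Their contribution to the average is therefore at most $C\sum_{j<3N}d_j(\tau_j^2+\tau_{j+1}^2)$. Using $d_j=\Delta+\tau_{j+1}-\tau_j>0$, we find
\[
\sum_{j<3N}d_j(\tau_j^2+\tau_{j+1}^2)\le2\sum_{j<3N}d_j(\tau_j^2+\tau_j\tau_{j+1}+\tau_{j+1}^2)
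\le C\|z\|^2+2(\tau_{3N}^3-\tau_0^3).
\]
The last term is $O(\|z\|_\infty^3)$, hence $O(\|z\|^2)$ by Lemma~\ref{lem:order}. This proves the first inequality of Lemma~\ref{lem:coarse}.

\end{document}
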